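\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sign}

\title{A Matching Lower Bound for Linear Separability\\ with Two Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Suppose two finite classes split into $L_1$ and $L_2$ parts, and parts of different classes have disjoint convex hulls. Then two hidden layers with $L_1L_2$ and $L_1$ nodes make the classes linearly separable. \citet{troost} extended this bound of \citet{an} to the common activation functions and left open how many nodes are necessary. We show that the product $L_1L_2$ cannot be avoided, even when the dimension is small and the weights are unrestricted. For the ReLU and the leaky ReLU, the worst-case number of nodes is $\Theta(L_1L_2)$ in every dimension $n\geq4$, for all $L_1,L_2\geq4$. It is $(1+o(1))L_1L_2$ when $n$, $L_1$ and $L_2$ tend to infinity, at any rates. For the sigmoid and the hyperbolic tangent, with $L_1=L_2=L$, it is $\Theta(L^2)$ in dimension $L^\epsilon$ for every fixed $\epsilon>0$, and $\Omega(L^2/\log^3L)$ in polylogarithmic dimension. In low dimension, a third hidden layer separates such hard data with a nearly linear number of nodes.

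\medskip
\noindent\textbf{Keywords:} Neural networks, linear separability, disjoint convex hull decomposition, lower bounds, transseries.

\section{Introduction}

A neural network classifies a training set perfectly when its hidden layers make the classes linearly separable. To choose an architecture, one would like to read off the required number of nodes from the geometry of the data, independently of the number of data points. A natural measure of this geometry is the number of convex parts into which each class has to be cut.

For classes with $L_1$ and $L_2$ parts, \citet{an} constructed a ReLU network with two hidden layers that spends one node on each of the $L_1L_2$ pairs of parts. \citet{troost} carried the construction over to the sigmoid, the hyperbolic tangent and, under a condition on the slope, the leaky ReLU. They singled out the size of the first layer as a serious drawback, and raised the problem of finding a bound that is necessary as well as sufficient. \citet{lee} gave a similar construction for polytope covers. Their lower bounds constrain products of layer widths, and do not decide whether a node per pair is needed. Counting parameters, as in \citet{baum}, does not decide it either. In dimension $n$, two layers of $\sqrt{nL_1L_2}$ nodes already have about as many weights as the whole construction.

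The closest lower bounds concern function values. \citet{srv} and \citet{safranmax} proved quadratic bounds for the maximum of $n$ inputs with two hidden ReLU layers; see \citet{zimmermann} for the sharp constant. There the dimension is as large as the number of pieces. \citet{safranhier} obtained a depth hierarchy for ReLU networks by placing small copies of a hard function in general position. Our ReLU proof borrows two ideas from these papers: the first layer collapses on a region that its hyperplanes miss, and such a region can be found by general position or by extremal graph theory. Sigmoid layers do not collapse in this way, since large weights in the next layer can amplify an arbitrarily small curvature. \citet{li} prove superlinear bounds for depth-three sigmoid circuits on Boolean inputs, with bounds on some of the weights.

In this work we answer the question of \citet{troost} in the worst case, for their architecture and all four of their activation functions. The network only has to produce the right signs on a finite set, its weights are arbitrary, and the dimension is far smaller than the number of parts. Nevertheless, the first layer needs on the order of $L_1L_2$ nodes, even if the second layer is allowed to be much larger than that. For the rectifiers this holds in dimension four, and the leading constant tends to one as the dimension grows. For the smooth functions it holds in any polynomial dimension, and up to a logarithmic factor cubed in polylogarithmic dimension.

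Section~\ref{sec:def} recalls the upper bound and constructs the hard data. Section~\ref{sec:relu} treats the rectifiers, and Section~\ref{sec:sig} the sigmoid and the hyperbolic tangent. In Section~\ref{sec:cor} we combine the bounds, and describe the effect of an extra layer and of too few nodes. Section~\ref{sec:con} lists what remains open.

\section{Data that are hard to separate}\label{sec:def}

Logarithms have base two, and $C(X)$ is the convex hull of $X$. Networks are layered and fully connected, with real weights and biases and an affine output. A network \textbf{separates} $X_1$ and $X_2$ if its output is positive on $X_1$ and negative on $X_2$. We write $N_1$ and $N_2$ for the sizes of the first and second hidden layer. A \textbf{rectifier} is a function $f(t)=\max(t,\kappa t)$ with $0\leq\kappa<1$; this covers the ReLU and the leaky ReLU. The sigmoid is $\sigma(t)=1/(1+e^{-t})$. Since $\tanh t=2\sigma(2t)-1$, sigmoid and tanh networks of the same size compute the same functions.

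\begin{defn}
An \textbf{$(L_1,L_2)$-decomposition} of finite sets $X_1,X_2\subset\R^n$ writes $X_1=\bigcup_{i=1}^{L_1}X_1^i$ and $X_2=\bigcup_{j=1}^{L_2}X_2^j$ with $C(X_1^i)\cap C(X_2^j)=\emptyset$ for all $i,j$. Parts may be empty. Let $\NN_f(n,L_1,L_2)$ be the least number such that every pair with such a decomposition is separated by a network with activation function $f$, two hidden layers and at most that many hidden nodes.
\end{defn}

This is the disjoint convex hull decomposition of \citet{an}. Note that $\NN_f$ is non-decreasing in $n$. The next theorem is due to \citet{an} and \citet{troost}. We add a few nodes so that it covers every slope of the leaky ReLU.

\begin{thm}\label{thm:upper}
For rectifiers, the sigmoid and the hyperbolic tangent, $\NN_f(n,L_1,L_2)\leq L_1L_2+2L_1+1$.
\end{thm}
\begin{proof}
Take affine functions $w_{ij}$ that are at least $1$ on $X_1^i$ and at most $-1$ on $X_2^j$. With $[t]_+=\max(t,0)$, the function
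\begin{equation}\label{eq:upper}
\sum_i\Big[1-\sum_j[-w_{ij}(x)]_+\Big]_+-\frac12
\end{equation}
separates the sets. For the sigmoid, replace $[t]_+$ by $\sigma(\lambda(t-\frac12))$ with $\lambda$ large. For a rectifier, use $[t]_+=(f(t)-\kappa t)/(1-\kappa)$. On finite data a node with a large bias is affine, so the linear terms cost $L_1$ extra nodes in the first layer and one in the second.
\end{proof}

Our data are built from a partial function on matrices $s$ with entries $\pm1$:
\[
\Phi(s)=\begin{cases}+1&\text{if some row of $s$ contains only $+1$,}\\ -1&\text{if some column of $s$ contains only $-1$.}\end{cases}
\]
Given sets $I$ of rows and $J$ of columns, \textbf{restricting to $I\times J$} means fixing the entries in $I\times J^c$ to $+1$, those in $I^c\times J$ to $-1$, and those in $I^c\times J^c$ in any way we like. After this, $\Phi(s)=\Phi(s_{I\times J})$ whenever the right side is defined.

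We place many copies of $\Phi$ on a saddle, a surface used in a similar way by \citet{chazelle}. Let $2\leq K\leq\min(L_1,L_2)$ and put
\[
T=K^2,\qquad n=2T,\qquad m_1=\lfloor L_1/K\rfloor,\qquad m_2=\lfloor L_2/K\rfloor .
\]
A \textbf{site} is a pair of integers $g=(a,b)$ with $1\leq a\leq m_1$ and $1\leq b\leq m_2$. Define
\[
p_{ab}=(a,b,b^2-a^2,0,\ldots,0),\qquad h_{ab}(x)=x_3+2ax_1-2bx_2+b^2-a^2 .
\]
Then
\begin{equation}\label{eq:saddle}
h_{ab}(p_{a'b'})=(b'-b)^2-(a'-a)^2 .
\end{equation}
For each site $g$ choose affine functions $w^g_{ij}$, $1\leq i,j\leq K$, that vanish at $p_g$ and are close to $h_g$. We require the coordinates of all their gradients, over all sites together, to be algebraically independent over $\Q$. Let $S_g$ be the span of the $T$ gradients at $g$, and let $Z_g$ be the common zero set of the $w^g_{ij}$. Both have dimension $T$.

By \eqref{eq:saddle}, there are open balls $O_g$ around the $p_g$, of radius less than $\frac12$, such that $w^{ab}_{ij}>0$ on $O_{ab'}$ for $b'\neq b$ and $w^{ab}_{ij}<0$ on $O_{a'b}$ for $a'\neq a$. Put
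\[
\Omega_1=\bigcup_{g,i}\{x\in O_g\mid w^g_{ij}(x)>0\ \ \forall j\},\qquad
\Omega_2=\bigcup_{g,j}\{x\in O_g\mid w^g_{ij}(x)<0\ \ \forall i\}.
\]
Inside $O_g$, the class of a point is thus given by $\Phi$ applied to the signs of the $w^g_{ij}$.

\begin{lem}\label{lem:data}
All finite sets $X_1\subset\Omega_1$ and $X_2\subset\Omega_2$ have an $(L_1,L_2)$-decomposition.
\end{lem}
\begin{proof}
Let part $(a,i)$ of $X_1$ consist of the points at the sites $(a,\cdot)$ whose row $i$ is positive. Let part $(b,j)$ of $X_2$ consist of the points at the sites $(\cdot,b)$ whose column $j$ is negative. The function $w^{ab}_{ij}$ is positive on the first part and negative on the second.
\end{proof}

\section{A lower bound for rectifiers}\label{sec:relu}

We sample the data at many scales, so that the network cannot be adapted to all of them.

\begin{lem}\label{lem:scales}
Consider $M$ affine functions on $\R^T$. Let $\varrho>0$ and $H=MT(T+1)$. For $t\in\{1,\ldots,H\}^T$ define the box $B_t=\{(s_l\varrho4^{-t_l})_l\mid s\in\{\pm1\}^T\}$. On at least half of the boxes, each of the functions has a sign that is constant or equal to $\pm s_l$ for one $l$. On such a box, a rectifier network with one hidden layer, whose pre-activations are among these functions, is a polynomial of degree at most two in $s$.
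\end{lem}
\begin{proof}
Choose $t$ uniformly. An affine function is a sum of $T+1$ terms. Two given nonzero terms have absolute values with ratio in $(\frac12,2)$ with probability at most $1/H$. So with probability at least $\frac12$ this happens for no pair of terms in any function. The largest term of a nonzero function then exceeds the sum of the others, and determines the sign. Finally, $f(y)=\frac12(1+\kappa+(1-\kappa)\sgn y)\,y$.
\end{proof}

A polynomial of degree two on $\{\pm1\}^3$ is orthogonal to $u_1u_2u_3$, so it cannot have the sign of $u_1u_2u_3$ everywhere. This is the only local obstruction we need.

\begin{thm}\label{thm:relu}
Let $f$ be a rectifier and let $N$ be arbitrary. In each of the following cases there are finite sets in $\R^n$ with an $(L_1,L_2)$-decomposition such that every separating network with two hidden layers and $N_2\leq N$ satisfies the stated bound.
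\begin{itemize}
\item[(a)] If $L_1,L_2\geq4$ and $n=4$, then $N_1\geq\frac14\lfloor L_1/4\rfloor\lfloor L_2/4\rfloor$.
\item[(b)] If $4\leq K\leq\min(L_1,L_2)$ and $n=2K^2$, then $N_1\geq(1-3K^{-1/4})K^2\lfloor L_1/K\rfloor\lfloor L_2/K\rfloor$.
\end{itemize}
\end{thm}
\begin{proof}
We may assume $N\geq L_1L_2$ and $N_1\leq N$. Call $i\in\{\pm1\}^3$ even if $i_1i_2i_3=1$ and odd otherwise. For even $i$ and odd $j$, let $l(i,j)$ be a coordinate in which they differ.

\textbf{Part (a).} Use the points $p_g$ and functions $h_g$ in $\R^4$, with $m_1=\lfloor L_1/4\rfloor$ and $m_2=\lfloor L_2/4\rfloor$. Move the points slightly so that no five lie in a hyperplane, and shift $h_g$ so that it still vanishes at $p_g$. Choose balls around the points so small that no hyperplane meets five of them, and that the nonzero signs in \eqref{eq:saddle} persist on them.

Let $\xi_1^g,\xi_2^g,\xi_3^g$ be affine functions that form coordinates on the hyperplane $h_g=0$, with origin $p_g$. In this hyperplane place all boxes of Lemma~\ref{lem:scales}, with $T=3$, $M=N$ and $\varrho$ so small that they lie in the ball. Points with an even sign vector form $X_1$, and the others form $X_2$. Let part $(a,i)$ contain the points with even sign vector $i$ at the sites $(a,\cdot)$, and part $(b,j)$ those with odd sign vector $j$ at the sites $(\cdot,b)$. These parts are separated by $h_{ab}+\gamma\,i_l\xi^{ab}_l$, where $l=l(i,j)$ and $\gamma>0$ is small. So we have an $(L_1,L_2)$-decomposition.

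If $4N_1<m_1m_2$, some ball meets none of the hyperplanes of the first layer. On that ball the network has only one nonlinear layer. By Lemma~\ref{lem:scales} it is a polynomial of degree two on some box, and so it does not separate this box.

\textbf{Part (b).} Use $\Omega_1$ and $\Omega_2$. In each $Z_g\cap O_g$ choose $TN+1$ centres, any $T+1$ of which span $Z_g$ affinely. No hyperplane contains two of the flats $Z_g,Z_{g'}$, because its normal would lie in $S_g\cap S_{g'}=\{0\}$. Affinely spanning $\R^n$ is an open condition. Hence there are small balls around the centres, inside the $O_g$, such that a hyperplane can meet more than $T$ balls of a site for at most one site. If the hyperplane of a first-layer node does so, we say that the node \emph{belongs} to this site.

Through each centre take a translate of $S_g$, with the $w^g_{ij}$ as coordinates. Place in it, inside the ball, all boxes of Lemma~\ref{lem:scales} for $M=N+N2^N$. The data are the points of these boxes that lie in $\Omega_1$ or $\Omega_2$. Lemma~\ref{lem:data} gives the decomposition.

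Fix a site, and suppose that $q$ nodes belong to it. The other first-layer nodes meet at most $TN$ of its balls, so they are all affine on one of them. In this ball apply Lemma~\ref{lem:scales} to the pre-activations of the first layer, and to those of the second layer under each of the at most $2^N$ activation patterns of the first. We obtain a box on which the activation pattern of the first layer depends only on a set $E$ of at most $q$ entries of $s$.

Suppose a $4\times4$ submatrix avoids $E$, and restrict to it. The first layer now has a fixed pattern, so the output has degree at most two in the remaining entries. Label the four rows by the even vectors and the four columns by the odd vectors. Substitute $s_{ij}=i_lu_l$, where $l=l(i,j)$ and $u\in\{\pm1\}^3$. For even $u$, row $u$ is positive. For odd $u$, column $u$ is negative. Thus the output has the sign of $u_1u_2u_3$, which is impossible.

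So the complement of $E$ contains no $4\times4$ submatrix. By the theorem of \citet{kst}, it has at most $3^{1/4}K^{7/4}+3K\leq3K^{7/4}$ entries. Hence $q\geq K^2-3K^{7/4}$, and we sum over the sites.
\end{proof}

\section{A lower bound for the sigmoid and the hyperbolic tangent}\label{sec:sig}

For the sigmoid we use the same sets $\Omega_1,\Omega_2$, but there is no region on which the first layer is affine. We therefore pass to a limit of separating networks, whose weights may be infinite or infinitesimal, and study the leading term of its output. At some site, after a suitable restriction, the sign of this term will have a simple form. We first show that $\Phi$ does not have this form. The proof uses the symmetrization of \citet{minsky}, together with Markov's inequality as in \citet{ns}.

\begin{lem}\label{lem:stair}
Let $k\geq3840\rho^3$ with $\rho\geq1$. Let $p$ be a sum of real functions on $\{\pm1\}^{k\times k}$, each depending only on a $\rho\times\rho$ submatrix. Let $\chi$ be plus or minus a product of entries. Then it is impossible that, on the domain of $\Phi$, we have $\Phi=\sgn p$ where $p\neq0$ and $\Phi=\chi$ where $p=0$.
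\end{lem}
\begin{proof}
Suppose otherwise. Extend a word $u\in\{\pm1\}^k$ to a word $\bar u$ with $k$ letters of each kind, by appending first letters $+1$ and then letters $-1$. Assign the rows bijectively to the letters $+1$ and the columns to the letters $-1$. Put $s_{ij}=+1$ exactly when row $i$ precedes column $j$. We call the result a staircase matrix. It satisfies $\Phi(s)=u_1$. Let $\bar p(u)$ be the average of $p(s)$ over the assignments, so that $u_1\bar p(u)\geq0$.

Put $r=2\rho$. The probability that $\rho$ given rows and $\rho$ given columns appear in a given order is proportional to the number of times the corresponding word $v$ of length $r$ occurs as a subsequence of $\bar u$. So $\bar p$ is a linear combination of functions
\begin{equation}\label{eq:sub}
\sum_{i_1<\cdots<i_j\leq k}\mathbf 1[u_{i_1}=v_1,\ldots,u_{i_j}=v_j]\;\psi(u_1+\cdots+u_k),\qquad 0\leq j\leq r .
\end{equation}
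Here $\psi$ counts the occurrences of the rest of $v$ in the appended letters. It is zero or a product of two binomial coefficients, of degree $r-j$. Hence $\deg\bar p\leq r$.

Let $u$ be uniform and put $q(i)=\mathbb E[u_i\bar p(u)]$. The expectation of $u_i$ times a summand of \eqref{eq:sub} depends only on whether $i=i_t$ for some $t$, and on this $t$. There are $\binom{i-1}{t-1}\binom{k-i}{j-t}$ summands with $i_t=i$. So $q$ agrees on $\{1,\ldots,k\}$ with a polynomial of degree at most $r$. At these points $|q(i)|\leq\|\bar p\|_1=q(1)$.

Markov's inequality on $[1,k]$ says $\max|q'|\leq2r^2\max|q|/(k-1)$. Every point is within $\frac12$ of an integer, so $\max|q|\leq2q(1)$ and $\max|q'|\leq4r^2q(1)/(k-1)$. As $k\geq480r^3$, it follows that $q(i)\geq q(1)/2$ for $i\leq60r$.

Put $S=u_1+\cdots+u_{60r}$. Hypercontractivity gives $\|S\|_{2r}\leq\sqrt{2r}\,\|S\|_2=\sqrt{120}\,r$ and $\|\bar p\|_2\leq e^r\|\bar p\|_1$ \citep[Theorems 9.21 and 9.22]{odonnell}. By H\"older's inequality,
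\[
30r\|\bar p\|_1\leq\mathbb E[S\bar p]\leq\|S\|_{2r}\,\|\bar p\|_1^{1-1/r}\|\bar p\|_2^{1/r}\leq e\sqrt{120}\,r\|\bar p\|_1 .
\]
Since $e\sqrt{120}<30$, we get $\bar p=0$. Each term of the average satisfies $u_1p(s)\geq0$, so $p$ vanishes on all staircase matrices. Thus $\Phi=\chi$ on all of them.

Exchanging a row $i$ and a column $j$ in the first two positions changes only $s_{ij}$, and changes $\Phi$. Exchanging them in the second and third positions also changes only $s_{ij}$, but does not change $\Phi$. No product of entries behaves in this way.
\end{proof}

For an ordered abelian group $\Gamma$ and a commutative $\R$-algebra $R$, let $R[[e^\Gamma]]$ be the ring of \textbf{grid-based series}. These are the formal sums $\sum_\ell\varphi_\ell e^\ell$ with $\varphi_\ell\in R$ whose exponents lie in a set $\ell_0+\mathbb N\ell_1+\cdots+\mathbb N\ell_r$ with $\ell_1,\ldots,\ell_r<0$. A nonzero series has a largest exponent, whose coefficient is the \textbf{leading coefficient}. Every series splits as $P+\beta+\varepsilon$ into its terms with positive, zero and negative exponents. We call $P$ its \textbf{infinite part}. The part $\varepsilon$ can be substituted into any formal power series. See \citet{hoeven} for these rings. We use three published facts, in which ``definable'' refers to the real field with exponentiation.

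\begin{itemize}
\item[(F1)] The grid-based transseries form an ordered field $\TT=\R[[e^{\mathbb J}]]$, where $\mathbb J\subset\TT$ is itself the group of series with only positive exponents. The sign of a series is that of its leading coefficient, and $\exp(P+\beta+\varepsilon)=e^Pe^\beta\sum_j\varepsilon^j/j!$ is an order isomorphism from the additive group onto the positive multiplicative group \citep{hoeven}.
\item[(F2)] A definable family of non-empty sets has a definable choice function. This follows from o-minimality \citep{wilkie,dries}.
\item[(F3)] The germs at $+\infty$ of definable functions embed in $\TT$, preserving real constants, the field operations, the order and $\exp$. The embedding into transseries is due to \citet{dmm97}. Its image is grid-based, because each such germ is a term in field operations, roots, $\exp$, logarithms and restricted analytic functions \citep{dmm94}, and $\TT$ is closed under these.
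\end{itemize}

\begin{lem}\label{lem:limit}
Suppose that all finite subsets of $\Omega_1$ and $\Omega_2$ can be separated by sigmoid networks with layer sizes $N_1,N_2$. Then there is a network $G$ of these sizes, with weights in $\TT$, that has the correct sign on a dense set of real points of $\Omega_1\cup\Omega_2$.
\end{lem}
\begin{proof}
For $t\geq1$ consider the networks that are correct somewhere in each ball of radius $1/t$ contained in $\Omega_1$ or $\Omega_2$. Such networks exist, since we can separate the points of a fine grid. By (F2) we can choose one, $G_t$, definably in $t$. By (F3) its weights give a network $G$ over $\TT$, and for real $x$ the sign of $G(x)$ is the eventual sign of $G_t(x)$.

Suppose $G\leq0$ on a closed ball in $\Omega_1$. This ball is covered by the closed sets $\{x\mid G_t(x)\leq0\ \forall t\geq m\}$, $m\in\mathbb N$. By Baire's theorem one of them contains a smaller ball, which contradicts the choice of $G_t$ for large $t$. The same argument applies to $\Omega_2$.
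\end{proof}

Fix such a $G$ until the end of Lemma~\ref{lem:second}. Choose a countable $\Q$-subspace $\Lambda_0\subset\mathbb J$ that contains the infinite parts of the first-layer biases, such that the field $\KK=\R[[e^{\Lambda_0}]]$ contains $\Lambda_0$ and all weights and biases. It is obtained by repeatedly adjoining the finitely many grid generators of each element. Let $U$ be the $\Q$-span of the infinite parts of the $N_1$ first-layer weight vectors, and put
\[
\Lambda=\{x\mapsto v\cdot x+b\mid v\in U,\ b\in\Lambda_0\}.
\]
We call $v$ the slope of such a function. Let $\OO$ be the ring of real analytic functions on $\R^n$. Each nonzero $\ell\in\Lambda$ is a series in $\OO[[e^{\Lambda_0}]]$ with positive exponents. Its leading coefficient $\ell^*$ is a real affine function. The zero sets of the $\ell^*$ replace the first-layer hyperplanes of Section~\ref{sec:relu}. There can be infinitely many of them, but they cannot be adapted to all sites.

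\begin{lem}\label{lem:site}
There are a site $g$, a point $z\in Z_g\cap O_g$ and a subspace $\mathcal L$ of the real span of the $w^g_{ij}$, with $\dim\mathcal L\leq2N_1/(m_1m_2)$, such that every nonzero $\ell\in\Lambda$ has $\ell^*(z)\neq0$ or $\ell^*\in\mathcal L$.
\end{lem}
\begin{proof}
Regard $v\in U$ as a series with coefficients in $\R^n$, and let $W\subset\R^n$ be the $\Q$-span of the leading coefficients of all $v\neq0$. Gaussian elimination in $U$ gives $\dim_\Q W\leq N_1$. So the field $\mathbb F$ generated by the coordinates of the vectors in $W$ has transcendence degree at most $nN_1$. The gradient of each $\ell^*$ lies in $W$.

Let $r_g$ be the dimension of the real span of $W\cap S_g$. Then $S_g$ has a basis consisting of $r_g$ vectors from $W$ and $T-r_g$ of the gradients $\nabla w^g_{ij}$. Each of the other $r_g$ gradients is given by $T$ coordinates in this basis. So the gradients at $g$ have transcendence degree at most $(T-r_g)n+r_gT=Tn-r_gT$ over $\mathbb F$. Their algebraic independence over $\Q$ now gives
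\[
m_1m_2Tn\leq nN_1+\sum_g(Tn-r_gT),\qquad\text{that is,}\qquad\sum_gr_g\leq2N_1 .
\]
Take $g$ with $r_g$ minimal. Let $\mathcal L$ consist of the combinations of the $w^g_{ij}$ with gradient in the real span of $W\cap S_g$. Every $\ell^*$ that vanishes on all of $Z_g$ lies in $\mathcal L$. Since $\Lambda$ is countable, we can choose $z$ outside the zero sets of all the others.
\end{proof}

Fix $g$ and $z$. Extend the $w^g_{ij}$ to affine coordinates $\xi_1,\ldots,\xi_n$ with origin $z$, and fix positive reals $\omega_1,\ldots,\omega_n$ that are linearly independent over $\Q$. Extend a sign matrix $s$ by $+1$ in the other coordinates. We say that a statement holds \textbf{along $s$} if it holds on an open subset of $\R^n$ that contains the point $(\xi_l)_l=(s_l\tau^{\omega_l})_l$ for all small $\tau>0$.

A nonzero $\varphi\in\OO$ has a unique Taylor term $c\,\xi^\alpha\neq0$ with $\alpha\cdot\omega$ minimal. Along $s$ its sign is $\sgn(c)s^\alpha$. In a series with coefficients in $\OO$, we call the real coefficient of $\xi^\alpha e^\ell$ the coefficient at \textbf{position} $(\ell,\alpha)$. Positions are ranked by decreasing $\ell$ and then by increasing $\alpha\cdot\omega$. The first position with a nonzero coefficient is the \textbf{leading position}, and its $\xi^\alpha$ is the \textbf{leading monomial}.

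Let $E$ be the set of matrix entries whose variable is the leading monomial of a member of $\mathcal L$. Forms with different leading variables are independent, so
\begin{equation}\label{eq:E}
|E|\leq\frac{2N_1}{m_1m_2}\leq\frac{8N_1}{L_1L_2}K^2 .
\end{equation}
By Lemma~\ref{lem:site}, the leading monomial of a nonzero $\ell\in\Lambda$ is $1$ or a variable from $E$.

\begin{lem}\label{lem:eval}
Let $\Gamma$ be a group of $\TT$-valued functions defined along $s$. Suppose each nonzero member is positive infinite along $s$ or negative infinite along $s$, and order $\Gamma$ accordingly. Then each $F\in\OO[[e^\Gamma]]$ has, along $s$, a value $F(x)=\sum_\ell\varphi_\ell(x)\exp\ell(x)$ in $\TT$. Evaluation respects sums, products and substitution into power series. If $\varphi e^\ell$ is the leading term of $F$, then along $s$
\[
F(x)=\varphi(x)\exp(\ell(x))\,(1+\text{infinitesimal}).
\]
\end{lem}
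\begin{proof}
Write $F$ as $e^{\ell_0}$ times a formal power series in $e^{\ell_1},\ldots,e^{\ell_r}$. Along $s$ the $\exp\ell_i(x)$, $i\geq1$, are infinitesimal. They can therefore be substituted, and the usual rules for formal sums hold. By Dickson's lemma, the exponent vectors in $\mathbb N^r$ of the non-leading terms have finitely many minimal elements. So these terms add up to a finite sum of terms $\exp\ell'(x)$ with $\ell'<\ell$, each multiplied by a finite element of $\TT$. Along $s$ this is infinitesimal relative to $\exp\ell(x)$, while $\varphi(x)$ is a nonzero real number.
\end{proof}

The lemma applies to $\Gamma=\Lambda$, whose order depends only on the entries of $s$ in $E$. For a pre-activation $y=P+\beta+\varepsilon$ with $P\in\Gamma$ and $\eta=\sgn P$, we have
\begin{equation}\label{eq:sigma}
\sigma(y)=\begin{cases}\displaystyle\sum_{j\geq0}\sigma^{(j)}(\beta)\,\varepsilon^j/j!&\text{if }P=0,\\[3ex]
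\displaystyle\frac{1+\eta}2+\eta\sum_{j\geq1}(-1)^je^{-j\eta P}\exp\big(-j\eta(\beta+\varepsilon)\big)&\text{if }P\neq0.\end{cases}
\end{equation}
Thus the outputs of the first layer are, along $s$, the values of series in $\OO[[e^\Lambda]]$. Let $V_s$ be the $\KK$-span of these series and of $1,\xi_1,\ldots,\xi_n$. It contains $\Lambda$ and the pre-activations of the second layer. The next lemma is our substitute for the collapse of the first layer. Its second half uses the partial derivative method of \citet{nw}.

\begin{lem}\label{lem:first}
Let $\MM$ be the set of leading monomials of the nonzero members of all the spaces $V_s$. Then $|\MM|\leq2N_1+n+1$, and each member of $\MM$ contains at most $\max(1,2\log N_1)$ distinct variables.
\end{lem}
\begin{proof}
Group the first-layer nodes by the rational line $c\subset U$ spanned by the slope of their infinite part. Let $V^c$ be the $\KK$-span of their sums over $j\geq1$ in \eqref{eq:sigma}. Let $V^0$ be spanned by the affine functions and the nodes with slope zero. These spaces sum to $V_s$, and their exponents have disjoint sets of slopes. So each leading monomial in $V_s$ is a leading monomial in one of them.

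Series with different leading monomials are linearly independent over $\KK$. Hence, for a fixed order, each space has at most as many leading monomials as its dimension. The space $V^0$ and its order do not depend on $s$. The space $V^c$ and its order depend only on the signs of the $\ell\in\Lambda$ with slope in $c$. Such a sign is constant unless $\ell^*(z)=0$, and the functions $\ell^*$ of this last kind are all proportional. So there are at most two cases for each $c$. This gives the bound on $|\MM|$.

Now let $F\in V_s$ have leading position $(\ell,\alpha)$, where $\xi^\alpha$ contains $r\geq2$ variables. Keep the terms with exponents in $\ell+\Lambda_0$, divide by $e^\ell$, and expand the coefficients at $z$. We obtain a power series in $\xi$ over $\KK$. By \eqref{eq:sigma}, each node contributes a power series in a single linear form, namely the linear part of its $\beta+\varepsilon$. So the homogeneous part $H$ of degree $|\alpha|\geq2$ is a combination of $N_1$ powers of linear forms over $\KK$. Its partial derivatives of order $\lfloor r/2\rfloor$ therefore span a space of dimension at most $N_1$.

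On the other hand, $H$ has leading monomial $\xi^\alpha$. Differentiating once in each of $\lfloor r/2\rfloor$ of its variables divides the leading monomial by these variables. Different choices give different leading monomials, and hence independent derivatives. So $N_1\geq\binom r{\lfloor r/2\rfloor}\geq2^{r/2}$.
\end{proof}

We turn to the second layer. Its saturated nodes act both as thresholds and through their exponentially small tails, and we have to control both.

\begin{lem}\label{lem:second}
Let $I\times J$ be a $k\times k$ submatrix that avoids $E$. Suppose that the variables of each monomial in $\MM$ meet at most $\rho\geq1$ rows of $I$ and at most $\rho$ columns of $J$. Then $k<3840\rho^3+\rho(2+\log N_2)$.
\end{lem}
\begin{proof}
Restrict to $I\times J$, and call its entries free. The order of $\Lambda$, the ring $\mathcal A=\OO[[e^\Lambda]]$ and the space $V=V_s$ no longer depend on $s$.

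\textbf{Expanding the output.} Let $y_\nu\in V$ be the second-layer pre-activations, with infinite parts $P_\nu$ and output weights $a_\nu\in\KK$. Put $\Gamma=\Lambda+\sum_\nu\Q P_\nu\subset\mathcal A$. Every member of $\Gamma$ is the infinite part of a member of $V$. By Lemma~\ref{lem:eval}, a nonzero member is therefore infinite along $s$, with sign $\pm s^\alpha$, where $\xi^\alpha\in\MM$ is its leading monomial. So Lemma~\ref{lem:eval} also applies to $\Gamma$. Let $\eta_\nu(s)$ be the sign of $P_\nu$.

Group the nodes with $P_\nu\notin\Lambda$ by the rational line $c$ that $P_\nu$ spans in $\Gamma/\Lambda$. Let $\Gamma_c\subset\Gamma$ be the preimage of $c$. By \eqref{eq:sigma}, the output along $s$ is the value of the series
\begin{equation}\label{eq:out}
A+B(s)+\sum_cG_c(s)\in\OO[[e^\Gamma]],\qquad B(s)=\sum_{P_\nu\notin\Lambda}a_\nu\frac{1+\eta_\nu(s)}2\in\KK .
\end{equation}
Here $A\in\mathcal A$ collects the output bias and the nodes with $P_\nu\in\Lambda$, and does not depend on $s$. The series $G_c(s)$ collects the sums over $j\geq1$ of the nodes in group $c$. Its exponents lie in $\Gamma_c\setminus\Lambda$, and these sets are disjoint for different $c$. By Lemmas~\ref{lem:limit} and~\ref{lem:eval}, whenever $\Phi(s)$ is defined, the series \eqref{eq:out} is nonzero and its leading coefficient has sign $\Phi(s)$ along $s$.

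Suppose that $P,P'\in\Gamma_c$ both have a free variable in their leading monomial. Neither lies in $\Lambda$, so $P-qP'\in\Lambda$ for some rational $q\neq0$. If their leading positions differed, $P-qP'$ would inherit one of the two leading monomials. This is impossible in $\Lambda$, since no free variable is in $E$. So all such members of $\Gamma_c$ share one leading monomial $\mu_c\in\MM$; put $\mu_c=1$ if there are none. Consequently the order of $\Gamma_c$ and the series $G_c(s)$ depend on $s$ only through the sign $\mu_c(s)$.

\textbf{Fixing the largest tail.} Call $Q\in\Gamma$ \emph{available} at $s$ if it is the largest exponent of some $G_c(s)$. At most $2N_2$ exponents are ever available. A \emph{subcube} is a set of matrices obtained by fixing some free entries. We claim the following.

\emph{Let $\mathcal S$ be a finite set of exponents, some member of which is available somewhere in a given subcube. By fixing the variables of at most $1+\log|\mathcal S|$ monomials from $\MM$, we can pass to a subcube on which one $Q\in\mathcal S$ is always the largest available member of $\mathcal S$, and on which $\mu_c(s)$ is constant for the line $c$ of $Q$.}

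We use induction on $|\mathcal S|$. If $\mathcal S=\{Q\}$, fix the variables of $\mu_c$ at a point where $Q$ is available. Otherwise regard the members of $\mathcal S$ as series in $\mathcal A$. Let $(\ell,\alpha)$ be the first position at which two of them differ, and split $\mathcal S$ into blocks according to the coefficient $r$ at this position. Then $\xi^\alpha\in\MM$, and members of different blocks are ordered by $r s^\alpha$.

For each sign $\zeta=\pm1$, consider the blocks with a member that is available at some point of the subcube with $s^\alpha=\zeta$. If there are any, select the one with the largest $r\zeta$. If two different blocks are selected, take the smaller one, and fix the variables of $\xi^\alpha$ at a point that witnesses its selection. If only one block is selected, take it and fix nothing. In both cases, an available member of the chosen block now exceeds all available members of other blocks. Apply the induction hypothesis to this block. We have used a monomial only when the size was at least halved, so the claim follows.

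Apply the claim to all exponents that are ever available. After fixing the variables of at most $2+\log N_2$ monomials, the series $\sum_cG_c(s)$ has a constant leading term $\varphi e^Q$. The comparisons of $Q$ with the members of $\Lambda$ are constant too, because $\mu_c(s)$ is. If no exponent is ever available, omit $\varphi e^Q$ below.

\textbf{Reading off the sign.} On this subcube, \eqref{eq:out} has the same leading term as $A+B(s)+\varphi e^Q$. The positions of the latter series are ranked independently of $s$. The coefficient at a position with $\alpha\neq0$ is constant, because $B(s)\in\KK$. Every coefficient is a real linear combination of $1$ and the $\eta_\nu(s)$.

List, in order, the finitely many positions that are leading for some $s$ in the domain of $\Phi$, and let $p_1(s),\ldots,p_q(s)$ be their coefficients. Each $p_t$ with $t<q$ takes both zero and nonzero values, so its position has $\alpha=0$. If the last position also has $\alpha=0$, put $p=\sum_{t\leq q}\gamma^tp_t$ and $\chi=1$. Otherwise $p_q$ is constant, and we put $p=\sum_{t<q}\gamma^tp_t$ and $\chi=\sgn(p_q)s^\alpha$. For small $\gamma>0$, we have $\Phi=\sgn p$ where $p\neq0$ and $\Phi=\chi$ where $p=0$. Each $\eta_\nu$ depends only on a $\rho\times\rho$ submatrix of $I\times J$.

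The entries fixed by the claim lie in at most $\rho(2+\log N_2)$ rows and as many columns. Restrict to a largest square submatrix in the other rows and columns. This is compatible with the fixed entries, and by Lemma~\ref{lem:stair} this submatrix has side less than $3840\rho^3$.
\end{proof}

It remains to find a large submatrix as in Lemma~\ref{lem:second}.

\begin{thm}\label{thm:sig}
There are absolute constants $c_0,C_0>0$ with the following property. Let $N\geq L_1L_2$, $K\geq2$ and $C_0\log^{16}N\leq K\leq\min(L_1,L_2)$. Then there are finite sets in $\R^{2K^2}$ with an $(L_1,L_2)$-decomposition such that every separating sigmoid or tanh network with two hidden layers and $N_2\leq N$ has
\[
N_1\geq c_0\Big(\frac{\log K}{\log N}\Big)^3L_1L_2 .
\]
\end{thm}
\begin{proof}
Put
\[
\rho=\Big\lceil\frac{8\log N}{\log K}\Big\rceil,\qquad k=4000\rho^3\lfloor\log K\rfloor,\qquad\delta=\frac1{32000\rho^3},\qquad r=2\log N .
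\]
For large $C_0$ we have $K>81$ and $kr\leq K^{1/4}$. Let $N_1=\lfloor\delta L_1L_2/8\rfloor$ and $N_2=N$. By Lemma~\ref{lem:data} it suffices to find finite subsets of $\Omega_1,\Omega_2$ that no network of these sizes separates, since smaller networks can be padded. This is trivial if $N_1=0$. Suppose there are no such subsets. Then the preceding lemmas apply. They give $|E|\leq\delta K^2$ by \eqref{eq:E}, and at most $5N$ monomials in $\MM$, each with at most $r$ variables.

Choose $k$ rows independently and uniformly. Let $Y$ be the number of columns that have no entry of $E$ in these rows. By convexity, $\mathbb EY\geq K(1-\delta)^k\geq K2^{-2\delta k}\geq K^{3/4}$. So $Y\geq K^{1/2}$ with probability at least $K^{-1/4}-K^{-1/2}$. A row is repeated with probability at most $k^2/K\leq K^{-1/2}$. Some monomial meets more than $\rho$ of the chosen rows with probability at most $5N(kr/K)^\rho\leq5N^{-5}\leq K^{-1/2}$. Since $K^{-1/4}>3K^{-1/2}$, there is a set $I$ of $k$ distinct rows with $Y\geq K^{1/2}$ that each monomial meets in at most $\rho$ rows.

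Let $J$ be a uniformly random set of $k$ of these $Y$ columns. Some monomial meets more than $\rho$ of them with probability at most $5N(kr/Y)^\rho\leq5/N<1$. So Lemma~\ref{lem:second} applies to some $I\times J$. But $\log N\leq\frac18\rho\log K$, which gives $k\geq3840\rho^3+\rho(2+\log N)$. This is a contradiction.
\end{proof}

\section{Corollaries}\label{sec:cor}

We first combine the upper and lower bounds.

\begin{cor}\label{cor:main}
\begin{itemize}
\item[(a)] For a rectifier, $\NN_f(n,L_1,L_2)=\Theta(L_1L_2)$ uniformly for $n,L_1,L_2\geq4$. Moreover,
\[
\NN_f(n,L_1,L_2)=(1+o(1))L_1L_2\qquad\text{as }\min(n,L_1,L_2)\to\infty .
\]
\item[(b)] For the sigmoid and the hyperbolic tangent there are absolute constants $c_1,C_1>0$ such that, for $L\geq2$,
\[
\NN_f(n,L,L)\geq c_1\Big(\frac{\log n}{\log L}\Big)^3L^2\qquad\text{if }C_1\log^{32}L\leq n\leq L^2 .
\]
In particular, for each fixed $\epsilon>0$ we have $\NN_f(n,L,L)=\Theta(L^2)$ when $n\geq L^\epsilon$.
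\end{itemize}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:upper}, a smallest separating network has at most $N=4L_1L_2$ hidden nodes. For (a), use Theorem~\ref{thm:relu}, with $K=\lfloor\sqrt{\min(n,L_1,L_2)/2}\rfloor$ in its second part. For (b), use Theorem~\ref{thm:sig} with $K=\lfloor\sqrt{n/2}\rfloor$.
\end{proof}

Replacing $N$ by any fixed power of $L_1L_2$ affects only the constants. So a polynomially large second layer cannot make up for a small first layer. On the same data, an additional layer can.

\begin{cor}\label{cor:three}
For all four activation functions, the data of Theorem~\ref{thm:relu}(b) and Theorem~\ref{thm:sig} are separated by three hidden layers with $O(\sqrt n\,(L_1+L_2))$ nodes.
\end{cor}
\begin{proof}
A point at site $(a,b)$ has $|x_2-b|<\frac12$. For a rectifier put $\theta_b(x)=f'(x_2-b+\frac12)-f'(x_2-b-\frac12)$. For the smooth functions put $\theta_b(x)=f'(\lambda(x_2-b))$ with $\lambda$ large. At data points of the sites $(\cdot,b)$ we have $\theta_b>0$, and the ratios $\theta_{b'}/\theta_b$ for $b'\neq b$ are non-negative and as small as we wish. So
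\[
u_{aij}(x)=\sum_b\theta_b(x)\,w^{ab}_{ij}(x)
\]
is positive on part $(a,i)$ of $X_1$ and negative on all parts $(b,j)$ of $X_2$.

Each product $f'(y(x))x_l$, with $x_0=1$, is the limit of $(f(y(x)+\gamma x_l)-f(y(x)))/\gamma$ as $\gamma\to0$. Hence one layer with $O(nm_2)=O(KL_2)$ nodes approximates all $u_{aij}$ on the data as closely as we like. After rescaling, apply \eqref{eq:upper} to these functions, with the outer sum over $(a,i)$ and the inner sum over $j\leq K$. This takes two more layers and $O(KL_1)$ nodes.
\end{proof}

\citet{troost} also asked what happens when a network has too few nodes. For rectifiers, the training error can then stay above an absolute constant.

\begin{cor}
On the data of Theorem~\ref{thm:relu}(a), a rectifier network with two hidden layers, $N_1\leq\frac18\lfloor L_1/4\rfloor\lfloor L_2/4\rfloor$ and $N_2\leq N$ fails to give the correct sign on at least $1/32$ of the points.
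\end{cor}
\begin{proof}
At least half of the balls meet no first-layer hyperplane. In each of them, the output has degree at most two on at least half of the boxes. On each such box it fails at one or more of the eight points. The boxes partition the data.
\end{proof}

\section{Conclusion}\label{sec:con}

One node for every pair of convex parts looks wasteful when the dimension is small. With two hidden layers, no better order of growth can be guaranteed in the dimensions covered by Corollary~\ref{cor:main}. For the ReLU and the leaky ReLU even the leading constant of the known construction is correct as the dimension grows. Smooth activation functions do not remove the product, whatever the size of their weights. Corollary~\ref{cor:three} shows that, on our examples, the obstacle is the number of layers.

These are worst-case statements. The hard data have very small margins, and a particular dataset may need far fewer nodes. For the sigmoid, the proof shows that a hard finite sample exists, but gives no bound on its size.

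Two ranges remain open. For rectifiers we have not determined the number of nodes in dimensions two and three. For the sigmoid and the hyperbolic tangent our proof needs polylogarithmic dimension, and there it loses a factor of at most $O(\log^3L)$. It would be interesting to know whether these functions can save a power of $L$ in a fixed dimension $n\geq4$, where rectifiers cannot.

\end{document}
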